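\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{H}{lop}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{A Multiplicative Learning Algorithm for\\ Online Matching Problems with Concave Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Wang proved that online matching with concave returns admits a $(1-\epsilon)$-competitive algorithm when sufficiently many inputs arrive in random order. We give an elementary proof of this theorem. Our algorithm keeps one price per bidder and updates it multiplicatively. Its analysis consists of two telescoping sums and one variance estimate, with no duality theorem, tail bound or union bound. The proof works under a weaker condition than the original one, and this condition does not involve the return functions. We also give a separate short analysis of Chen and Wang's own dynamic learning algorithm.
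\end{abstract}

\section{Introduction}\label{sec:intro}

An online algorithm must commit to each decision before it sees the rest of its input. When an adversary orders the input, this often costs a constant fraction of the optimal value. When the order is random, the past is informative about the future, and the loss can often be made arbitrarily small. This paper gives a simple explanation of that phenomenon for online matching with concave returns.

We describe the problem in the language of its main application, online advertising. There are $m$ bidders and $n$ keywords, and bidder $i$ bids $b_{ij}$ on keyword $j$. As in \citet{CW}, bids are normalized to lie in $[0,1]$. The offline problem is
\begin{equation}\label{offline}
\begin{array}{lll}
\mbox{maximize} & \sum_{i=1}^m M_i\big(\sum_{j=1}^n b_{ij}x_{ij}\big)\\[2pt]
\mbox{s.t.} & \sum_{i=1}^m x_{ij}\le 1, & \forall j\\
& x_{ij}\ge 0, & \forall i,j.
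\end{array}
\end{equation}
Each return function $M_i$ is concave, nondecreasing and continuously differentiable, with $M_i(0)=0$. We write $\OPT$ for the optimal value and $f(u)=\sum_i M_i(u_i)$. In the online problem, the bids on a keyword become known when it arrives, and it must be assigned at once.

We work in the \emph{random permutation model}:
\begin{enumerate}
\item The algorithm knows $n$ and the return functions, but not the bids, which are arbitrary.
\item The keyword arriving at time $t$ is $\sigma(t)$, where $\sigma$ is a uniformly random permutation.
\end{enumerate}

\begin{definition}[$c$-competitiveness]
Let $U_i$ be the total value that an online algorithm assigns to bidder $i$. The algorithm is $c$-competitive if $\E f(U)\ge c\,\OPT$.
\end{definition}

\citet{DJ} introduced the problem and found the best competitive ratio for a worst-case order. For a random order, \citet{CW} obtained the following result by means of their dynamic learning algorithm (DLA).

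\begin{theorem}[Chen and Wang]\label{thm:cw}
For every $\epsilon\in(0,1/2)$ there is an algorithm that is $(1-\epsilon)$-competitive in the random permutation model whenever
\begin{equation}\label{cond}
n\ge\Omega\left(\max\left\{\frac{\log(m/\epsilon)}{\epsilon\bar b^2},\
\frac{m^2\log(m^2n/\epsilon)\,F}{\epsilon^3\bar b}\right\}\right),
\qquad \bar b=\frac1n\min_i\sum_{j=1}^n b_{ij}.
\end{equation}
\end{theorem}

Here $F=F(M,\eta)$, where $\eta\le1$ is the ratio of the smallest positive bid to the largest bid. It is a number satisfying
\begin{equation}\label{F}
M_k'(\eta FK)<\eta M_i'(K)\qquad\mbox{for all } i,k,
\end{equation}
where $K=16m\log(m^2n/\delta)/\delta^2$ and $\delta=\Theta(\epsilon)$ is the parameter of the DLA. We obtain Theorem~\ref{thm:cw} from a stronger statement.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1/2)$ there is a deterministic algorithm (Algorithm MLA) that makes integral assignments and is $(1-\epsilon)$-competitive in the random permutation model whenever
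\[
n\ge\frac{343\,m}{\epsilon^3\bar b}.
\]
\end{theorem}

To see that Theorem~\ref{thm:main} implies Theorem~\ref{thm:cw}, take $k=i$ in (\ref{F}). Since $M_i'$ is nonnegative and nonincreasing, we get $\eta F>1$, and so $F>1$. Also $\log(m^2n/\epsilon)>\log 2$. Hence the second term of (\ref{cond}), with implied constant $500$, already exceeds $343m/(\epsilon^3\bar b)$. Theorem~\ref{thm:main} thus removes the first term of (\ref{cond}) and a factor $mF\log(m^2n/\epsilon)$ from the second. Its proof uses neither differentiability nor the general position assumption of \citet{CW}.

The idea is to avoid estimating the optimal prices. The DLA computes prices from a sample, following \citet{DH} and \citet{AWY}. One must then show that these prices behave similarly on unseen keywords, and that no bidder is starved in the sample. In our algorithm, each price defines a target for its bidder, and it moves according to the gap between the target and the value received. The targets are then nearly met for \emph{every} arrival order. Randomness is needed only to compare each step with one fixed offline solution.

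Schemes of this kind are well established. The closest work is that of \citet{AD}, who treat general concave objectives in random order by choosing greedily against prices produced by online learning. \citet{GM} independently did this for linear programs. We take that plan from them. The analysis of \citet{AD} combines Fenchel duality, a regret theorem and concentration inequalities for sampling without replacement. It gives an additive error proportional to the Lipschitz constant of the objective. This does not yield Theorem~\ref{thm:cw}, since that constant is not bounded in terms of $\OPT$. What we add is a way to measure every error against the bidder's own return. We truncate each return near zero, start each price at twice the truncated slope, and compare the target with the offline solution on the \emph{remaining} keywords. This gives a competitive ratio and also makes the three tools unnecessary.

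The other ingredients have precedents too. Target variables appear in \citet{Neely} and \citet{BLM}, and our bound on the prices is analogous to Neely's bound on virtual queues. The two telescoping sums are the usual ones for multiplicative weights \citep{AHK}. \citet{GSW} also use unnormalized multiplicative prices and compare them with the zero price. Reserving an equal share for every bidder, which we do only in the analysis, is a familiar device in online fair division \citep{BGGJ}. For generalized-mean objectives and i.i.d.\ inputs, \citet{YKK} obtain faster rates with a greedy rule.

Section~\ref{sec:mla} contains the whole proof of Theorem~\ref{thm:main}, and hence of Theorem~\ref{thm:cw}. Section~\ref{sec:dla} and the Appendix are needed only for the further claim that the algorithm in Theorem~\ref{thm:cw} can be taken to be the DLA. Section~\ref{sec:conclusion} gives closing remarks.

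\section{Multiplicative Learning Algorithm}\label{sec:mla}

We repeatedly use the fact that a concave nondecreasing function $g$ with $g(0)=0$ satisfies
\begin{equation}\label{scale}
g(w)\ge\min\{1,w/u\}\,g(u)\qquad\mbox{for } w\ge0,\ u>0.
\end{equation}
Fix $\delta\in(0,1/4]$ and define
\[
C=\frac1{\delta^2},\qquad \lambda_i=\frac{M_i(C)}{C},\qquad G_i(v)=\min\{M_i(v),\lambda_iv\}.
\]
The truncated return $G_i$ is concave and nondecreasing, and by (\ref{scale}) it equals $M_i$ on $[C,\infty)$. If $\lambda_i=0$, then $M_i$ is identically zero and bidder $i$ can be discarded. So we assume $\lambda_i>0$.

\begin{algorithm}
\caption{Multiplicative Learning Algorithm (MLA)}
Start with prices $p_{i1}=2\lambda_i$. For $t=1,\dots,n$:
\begin{enumerate}
\item For each $i$, choose a target $v_{it}\in[0,n]$ that maximizes $G_i(v)-p_{it}v$.
\item Assign keyword $\sigma(t)$ to any bidder that maximizes $p_{it}b_{i\sigma(t)}$. Let $z_{it}=b_{i\sigma(t)}$ for this bidder and $z_{it}=0$ for the others.
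\item For each $i$, set $p_{i,t+1}=p_{it}\big(1+\delta(v_{it}/n-z_{it})\big)$.
\end{enumerate}
\end{algorithm}

The target $v_{it}$ is the total value that bidder $i$ would buy at the current price. The price rises if the bidder receives less than $v_{it}/n$ in this step, and falls if it receives more.

\begin{proposition}\label{prop:mla}
If $n\bar b\ge m/\delta^3$, then the MLA is $(1-7\delta)$-competitive.
\end{proposition}

The algorithm gives bidder $i$ the total $U_i=\sum_t z_{it}$. We compare $f(U)$ with $\OPT$ through the quantities
\[
L_{it}=G_i(v_{it})+p_{it}(nz_{it}-v_{it}).
\]

\begin{lemma}\label{lem:path}
For every arrival order and every bidder $i$,
\[
M_i(U_i)\ge(1-2\delta)\Big(\frac1n\sum_{t=1}^nL_{it}-2\delta M_i(C)\Big).
\]
\end{lemma}

\begin{proof}
Drop the index $i$. Let $a_t=v_t/n\in[0,1]$ and $V=\sum_ta_t$.

If $p_t>\lambda$, then $v_t=0$ and the price does not rise. If $p_t\le\lambda$, then $p_{t+1}\le2\lambda$. Hence $0<p_t\le2\lambda=p_1$ for all $t$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $(a_t-z_t)^2\le a_t+z_t$, we get
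\[
0\ge\log\frac{p_{n+1}}{p_1}=\sum_t\log\big(1+\delta(a_t-z_t)\big)\ge\delta(V-U)-\delta^2(V+U).
\]
Thus $U\ge\frac{1-\delta}{1+\delta}V\ge(1-2\delta)V$, and (\ref{scale}) gives $M(U)\ge G(U)\ge(1-2\delta)G(V)$.

The update rule also reads $p_t(z_t-a_t)=(p_t-p_{t+1})/\delta$. Summing this and using the concavity of $G$,
\[
\frac1n\sum_tL_t=\frac1n\sum_tG(v_t)+\frac{p_1-p_{n+1}}{\delta}
\le G(V)+\frac{2\lambda}{\delta}=G(V)+2\delta M(C).\qedhere
\]
\end{proof}

Next we choose a benchmark in which every bidder receives at least $C$. Mix an optimal solution $x^*$ of (\ref{offline}) with the equal split, and put
\[
y_{ij}=b_{ij}\Big((1-\delta)x^*_{ij}+\frac{\delta}{m}\Big),\qquad u_i=\sum_{j=1}^ny_{ij}.
\]
The mixture is feasible. If $n\bar b\ge m/\delta^3$, then
\begin{equation}\label{bench}
u_i\ge\frac{\delta n\bar b}{m}\ge C\quad\mbox{for all }i,\qquad f(u)\ge(1-\delta)\OPT,
\end{equation}
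where the last inequality comes from (\ref{scale}). For a nonempty set $R$ of keywords, define
\[
w_i(R)=\frac{n}{|R|}\sum_{j\in R}y_{ij}\in[0,n].
\]

\begin{lemma}\label{lem:sample}
Suppose $n\bar b\ge m/\delta^3$, and let $R$ be a uniformly random set of $r$ keywords. Then
\[
\E\sum_iG_i(w_i(R))\ge\big(1-\delta\sqrt{n/r}\big)f(u).
\]
\end{lemma}

\begin{proof}
The events $\{j\in R\}$ have probability $r/n$ and are pairwise nonpositively correlated. So for any numbers $c_j\in[0,1]$,
\begin{equation}\label{var}
\operatorname{Var}\Big(\sum_{j\in R}c_j\Big)\le\frac rn\sum_{j=1}^nc_j.
\end{equation}
Hence $w_i=w_i(R)$ has mean $u_i$ and variance at most $nu_i/r$. By (\ref{scale}) and the Cauchy--Schwarz inequality,
\[
\E\,G_i(w_i)\ge\Big(1-\frac{\E|w_i-u_i|}{u_i}\Big)G_i(u_i)\ge\Big(1-\sqrt{\frac{n}{ru_i}}\Big)G_i(u_i).
\]
Since $u_i\ge C$, we have $1/\sqrt{u_i}\le\delta$ and $G_i(u_i)=M_i(u_i)$. Now sum over $i$.
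\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mla}]
Condition on the history $H_t$ before time $t$. This fixes the prices $p_{it}$, the targets $v_{it}$ and the set $R_t$ of remaining keywords, and $\sigma(t)$ is uniform on $R_t$. Because the benchmark is feasible, Step~2 gives
\[
\sum_ip_{it}z_{it}=\max_ip_{it}b_{i\sigma(t)}\ge\sum_ip_{it}y_{i\sigma(t)}.
\]
Also $\E[ny_{i\sigma(t)}\mid H_t]=w_i(R_t)$. Therefore
\[
\E\Big[\sum_iL_{it}\,\Big|\,H_t\Big]
\ge\sum_i\Big(G_i(v_{it})-p_{it}v_{it}+p_{it}w_i(R_t)\Big)
\ge\sum_iG_i(w_i(R_t)),
\]
where the last step holds because $w_i(R_t)$ was a candidate for the target in Step~1.

The set $R_t$ is a uniformly random set of $n-t+1$ keywords. Lemma~\ref{lem:sample} and the bound $\sum_{r=1}^nr^{-1/2}\le2\sqrt n$ give
\[
\frac1n\sum_t\sum_i\E L_{it}\ge(1-2\delta)f(u).
\]
Finally, sum Lemma~\ref{lem:path} over $i$ and use (\ref{bench}), which also gives $\sum_iM_i(C)\le f(u)$:
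\[
\E f(U)\ge(1-2\delta)(1-4\delta)f(u)\ge(1-2\delta)(1-4\delta)(1-\delta)\OPT\ge(1-7\delta)\OPT.\qedhere
\]
\end{proof}

Taking $\delta=\epsilon/7$ proves Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:cw}.

\section{Dynamic Learning Algorithm}\label{sec:dla}

Lemma~\ref{lem:sample} also shortens the analysis of the DLA. It replaces the duality argument of \citet{CW}, so that one one-sided estimate suffices in place of their two two-sided ones. As in their analysis, $\delta$ is a power of $1/2$ and $\delta n$ is taken to be an integer. We keep $\delta\le1/4$.

\begin{algorithm}
\caption{Dynamic Learning Algorithm (DLA) of Chen and Wang}
Leave the first $\delta n$ keywords unassigned. For $s=\delta,2\delta,4\delta,\dots,1/2$:
\begin{enumerate}
\item Let $S$ be the set of the first $sn$ keywords. Find a fractional assignment $\hat x$ of $S$ that maximizes $f(\hat u)$, where $\hat u_i=\frac1s\sum_{j\in S}b_{ij}\hat x_{ij}$. Set $p_i=M_i'(\hat u_i)$.
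\item Assign each of the next $sn$ keywords $j$ to any bidder that maximizes $p_ib_{ij}$.
\end{enumerate}
\end{algorithm}

Unlike the MLA, the DLA needs ties to be rare.

\begin{assumption}\label{as:ties}
For every nonzero $p\ge0$, at most $m$ keywords $j$ have a tie in $\max_ip_ib_{ij}$. Moreover, some $M_i$ is strictly increasing, so that the prices of the DLA are never all zero.
\end{assumption}

The first part is the general position assumption of \citet{CW}. As for the second, their appendix takes all the returns to be increasing. Without it, all prices could vanish and every keyword could go to the same bidder.

\begin{proposition}\label{prop:dla}
Suppose that Assumption~\ref{as:ties} and (\ref{F}) hold, and that $n\bar b\ge\max\{m/\delta^3,\,2mFK\}$. Then the DLA is $(1-15\delta)$-competitive.
\end{proposition}

Fix a stage $s$. Let $\bar u^s_i$ be the value assigned to bidder $i$ in this stage, and let $\theta=\delta/\sqrt s\le1/2$. The next two lemmas hold under the hypotheses of Proposition~\ref{prop:dla} and are proved in the Appendix.

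\begin{lemma}\label{lem:large}
With probability at least $1-4\delta^3/s$, we have $\min_i\hat u_i\ge K$.
\end{lemma}

\begin{lemma}\label{lem:test}
With probability at least $1-\delta^3$, either $\min_i\hat u_i<K$, or $\bar u^s_i/s\ge(1-2\theta)\hat u_i$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:dla}]
The benchmark restricted to $S$ is a candidate in Step~1, and $M_i\ge G_i$. So Lemma~\ref{lem:sample} and (\ref{bench}) give $\E f(\hat u)\ge(1-\theta-\delta)\OPT$.

By Lemmas~\ref{lem:large} and~\ref{lem:test} and (\ref{scale}), we have $f(\bar u^s/s)\ge(1-2\theta)f(\hat u)$ outside an event of probability at most $5\delta^3/s$. In every outcome $sf(\hat u)\le f(s\hat u)\le\OPT$, so this event contributes at most $(5\delta^3/s^2)\OPT\le5\delta\,\OPT$ to $\E f(\hat u)$. Hence
\[
\E f(\bar u^s/s)\ge(1-2\theta)(1-\theta-6\delta)\OPT\ge\big(1-3\delta/\sqrt s-6\delta\big)\OPT.
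\]
Over all stages, $\sum_ss=1-\delta$ and $\sum_s\sqrt s\le1+\sqrt2$. We combine the stages as \citet{CW} do, using concavity and $f(0)=0$:
\[
\E f\Big(\sum_s\bar u^s\Big)\ge\sum_ss\,\E f(\bar u^s/s)\ge\big(1-7\delta-3(1+\sqrt2)\delta\big)\OPT\ge(1-15\delta)\OPT.\qedhere
\]
\end{proof}

Let $\delta$ be the power of $1/2$ in $(\epsilon/32,\epsilon/16]$. Since $F>1$, condition (\ref{cond}) with a large enough absolute constant implies $n\bar b\ge\max\{m/\delta^3,2mFK\}$. Thus the DLA attains the guarantee of Theorem~\ref{thm:cw}.

\section{Conclusion}\label{sec:conclusion}

Near-optimality for online matching with concave returns follows from a pathwise estimate for a single price and a variance bound for a single offline solution. It suffices that every bidder's total bid be of order $m/\epsilon^3$, whatever the return functions are. We have aimed for a short argument and do not claim that this dependence on $\epsilon$ is optimal.

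\section*{Appendix}

Both proofs use the first-order conditions for Step~1 of the DLA. For $j\in S$,
\begin{equation}\label{foc}
\hat x_{kj}>0\ \Longrightarrow\ p_kb_{kj}=\max_ip_ib_{ij},
\qquad\quad
\max_ip_ib_{ij}>0\ \Longrightarrow\ \sum_k\hat x_{kj}=1.
\end{equation}
If either failed, moving a small part of $j$ to a maximizing bidder would increase $f(\hat u)$. Returns with infinite slope at zero, such as $\sqrt v$, are covered by reading $\infty\cdot0$ as $0$.

\begin{proof}[Proof of Lemma~\ref{lem:large}]
We condense the exchange argument of \citet{CW}. The sum $\sum_{j\in S}b_{ij}$ has mean at least $sn\bar b$, and by (\ref{var}) its variance is at most its mean. By Chebyshev's inequality, it falls below half its mean with probability at most $4/(sn\bar b)\le4\delta^3/(sm)$. So with probability at least $1-4\delta^3/s$,
\begin{equation}\label{mass}
\sum_{j\in S}b_{ij}\ge\frac{sn\bar b}{2}\ge smFK\qquad\mbox{for all }i.
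\end{equation}

Suppose $\hat u_i<K$ for some $i$. Then $p_i\ge M_i'(K)>0$ by (\ref{F}). Take $j\in S$ with $b_{ij}>0$. By (\ref{foc}), $j$ is fully assigned, and every $k$ with $\hat x_{kj}>0$ has $p_kb_{kj}\ge p_ib_{ij}>0$. For such a $k$ we have $\eta\le b_{ij}/b_{kj}\le1/\eta$, and hence
\[
M_k'(\hat u_k)=p_k\ge\eta M_i'(K)>M_k'(\eta FK).
\]
So $k$ lies in the set $A=\{k:\hat u_k<\eta FK\}$. It follows that
\[
\sum_{j\in S}b_{ij}=\sum_{k\in A}\sum_{j\in S}b_{ij}\hat x_{kj}\le\frac1\eta\sum_{k\in A}s\hat u_k<smFK,
\]
which is incompatible with (\ref{mass}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
For a price vector $q\ge0$, let
\[
W_i(q)=\bigcap_{k\ne i}\{j:q_ib_{ij}>q_kb_{kj}\}
\]
be the set of keywords that bidder $i$ wins outright. As $q$ varies, each set in this intersection runs through a nested family, so it takes at most $n+1$ values. There are therefore at most $m(n+1)^{m-1}\le(m^2n/\delta)^m$ pairs $(i,W)$ with $W=W_i(q)$ for some $q$.

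Fix one such pair. Let $\ell=sn$, let $c_t=b_{i\sigma(t)}\mathbf 1\{\sigma(t)\in W\}$, and put $X=\sum_{t=1}^{\ell}c_t$ and $Y=\sum_{t=1}^{\ell}c_{\ell+t}$. We use the symmetrization of \citet{VC}. Condition on the unordered pairs $\{\sigma(t),\sigma(\ell+t)\}$ for $t\le\ell$. Then $X+Y$ is fixed, and the orders within the pairs are independent and uniform. The conditional expectation of $e^{\theta(X-Y)}$ is thus
\[
\prod_{t=1}^{\ell}\cosh\big(\theta(c_t-c_{\ell+t})\big)\le\prod_{t=1}^{\ell}e^{\theta^2(c_t-c_{\ell+t})^2/2}\le e^{\theta^2(X+Y)/2}.
\]
Let $\Lambda=\delta^2K/2=8m\log(m^2n/\delta)$. By Markov's inequality, except with probability $e^{-\Lambda}$ we have $\theta(X-Y)\le\theta^2(X+Y)/2+\Lambda$, which implies
\begin{equation}\label{XY}
Y\ge(1-\theta)X-\Lambda/\theta.
\end{equation}
So (\ref{XY}) holds for all pairs $(i,W)$ at once, except with probability $(m^2n/\delta)^{-7m}\le\delta^3$.

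Suppose that it does, and that $\min_i\hat u_i\ge K$. Apply (\ref{XY}) to $(i,W_i(p))$. Step~2 of the DLA gives $\bar u^s_i\ge Y$. By (\ref{foc}) and Assumption~\ref{as:ties}, all but at most $m$ of the keywords with $\hat x_{ij}>0$ lie in $W_i(p)$, so $X\ge s\hat u_i-m$. Finally,
\[
m+\Lambda/\theta\le2\Lambda/\theta=\theta sK\le\theta s\hat u_i.
\]
Therefore $\bar u^s_i\ge(1-\theta)s\hat u_i-m-\Lambda/\theta\ge(1-2\theta)s\hat u_i$.
\end{proof}

\end{document}
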